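\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{bm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bSig}{\bm{\Sigma}}

\begin{document}

\title{Sharp Limits of Universal Feature Selection with Weakly Symmetric Attributes in General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Han proposed replacing the rotational invariance assumed in universal feature selection by $\delta$-spherical symmetry, a condition on second moments. This paper asks how large $\delta$ may be. For attributes with $m\ge3$ values, no $\delta>0$ is small enough in every orientation: the singular vector features can have local error exponent zero while other features have a positive one. We therefore put the prior in general position by one uniformly random rotation, and compare with features tuned to the rotated prior. We bound the relative loss of the singular vector features for well-conditioned attributes, a fixed number $k$ of features, and a canonical dependence matrix of rank $r$ with comparable $k$ leading singular values. For flat spectra with $r\ge2k$ on large enough alphabets, we prove a lower bound of the same order for all features chosen without knowing the rotation. In the worst case over this class, the loss vanishes if and only if $\delta mr\log m\to0$ when $k\ge2$. A single feature requires $\delta$ to be smaller by a further factor $\min\{r\log m,m\}$.
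\end{abstract}

\begin{IEEEkeywords}
Universal feature selection, weak spherical symmetry, error exponents, lower bounds, local information geometry.
\end{IEEEkeywords}

\section{Introduction}

Features often have to be chosen before the inference task is known. The framework of \cite{xu,huang} models the task as a random latent attribute of the data. If the prior on attributes is rotation invariant, the best features come from the singular value decomposition (SVD) of the canonical dependence matrix.

Tang and Han \cite{tang} recently relaxed invariance to $\delta$-spherical symmetry, which constrains only second moments, and also allowed noisy observations. They state that the SVD features remain optimal up to an additive residual that is linear in $\delta$. This leaves open how much of the best achievable exponent the features retain. The question is delicate for an attribute with $m\ge3$ values. Its exponent is set by the closest pair of hypotheses, and so is not a function of second moments.

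This paper determines the order of the worst-case relative loss when well-conditioned attributes are in general position with respect to the data. The closest earlier results concern projections of high-dimensional laws. Typical projections are nearly Gaussian under second-moment and norm conditions \cite{df,meckes}, and the exceptional projections of a Gaussian sample are studied in \cite{bkn,mz}. Random orientations are also used in \cite{yang} to compare sketches for the randomized SVD. The results of \cite{df,meckes,bkn,mz} describe a projected law in bounded-Lipschitz, Kolmogorov or Wasserstein distance. Here we must control a minimum distance of order $m^{-2/k}$, to relative precision and over all choices of $k$ features.

We make three contributions:
\begin{itemize}
\item An example with isotropic second moments in which the SVD features lose the entire exponent (Example~\ref{ex}).
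\item An upper bound on their loss in general position, for well-conditioned attributes and comparable leading singular values, that does not depend on the alphabet size (Theorem~\ref{main}\ref{up}).
\item A matching lower bound for flat spectra, which no choice of universal features can avoid (Theorem~\ref{main}\ref{low}). It identifies the tolerable range of $\delta$, and shows that this range differs for one feature and for several (Remark~\ref{thr}).
\end{itemize}

\section{Preliminaries}

All alphabets are finite, all marginals are strictly positive, and logarithms are natural. For a matrix $\bm A$, we write $\|\bm A\|$, $\|\bm A\|_{\mathrm F}$ and $s_i(\bm A)$ for the operator norm, the Frobenius norm and the $i$-th largest singular value. If $\bm A$ has columns $a_1,\dots,a_m$, let
\[
\Delta(\bm A)=\min_{u\ne u'}\|a_u-a_{u'}\|^2 .
\]
With $\bm J=\bm I_m-\bm 1\bm 1^{\T}/m$, we have $\Delta(\bm A\bm J)=\Delta(\bm A)$.

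Put $n=|\mathcal X|-1$, and identify the \emph{tangent space}, the orthogonal complement of $\sqrt{P_X}$, with $\R^n$. An \emph{$\epsilon$-attribute} $U$ of $X$ with $m\ge2$ values satisfies
\[
P_{X|U}(x\mid u)=P_X(x)+\epsilon\sqrt{P_X(x)}\,\phi_u(x),\qquad \|\phi_u\|\le1 .
\]
The vectors $\phi_u$ lie in the tangent space and form the columns of the \emph{information matrix} $\bPhi$. The \emph{canonical dependence matrix} $\tilde{\bm B}_{X,Y}$ has $(y,x)$ entry $(P_{X,Y}(x,y)-P_X(x)P_Y(y))/\sqrt{P_X(x)P_Y(y)}$. Normalized features $g^k$ of $Y$ correspond to a matrix $\bPsi$ with orthonormal columns $\sqrt{P_Y}\,g_i$, each orthogonal to $\sqrt{P_Y}$.

We use the following standard facts \cite{vershynin}. Let $\bm G$ be an $r\times n$ standard Gaussian matrix with $r\le n$. Then $\bm G=\bm S\bm W$, where $\bm W$ is uniform among matrices with orthonormal rows and is independent of $\bm S=(\bm G\bm G^{\T})^{1/2}$. Moreover, for $\bm C\succeq0$ and an absolute constant $C$,
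\begin{equation}\label{gauss}
\E s_r(\bm G)^2\ge(\sqrt n-\sqrt r)^2,\qquad
\E\|\bm G\|^2\le(\sqrt n+\sqrt r)^2+1,\qquad
\E\|\bm G\bm C^{1/2}\|^2\le C(\operatorname{tr}\bm C+r\|\bm C\|).
\end{equation}

\section{Problem Setup}

We adopt the model of \cite{tang}. The chain $U\leftrightarrow X\leftrightarrow Y\leftrightarrow V$ is observed through independent noisy channels $X\to\hat X$ and $Y\to\hat Y$. We consider inferring $U$ from the empirical mean of $g^k(\hat Y)$. The other three tasks in \cite{tang} have the same form, with another dependence matrix.

Let $\bm B=\tilde{\bm B}_{X,\hat Y}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. The error exponent of a fixed attribute is the smallest pairwise exponent. By \cite[Lemma~4.12]{huang}, it equals $\frac{\epsilon^2}{8}\Delta(\bPsi^{\T}\bm B\bPhi)+\mathrm o(\epsilon^2)$. For a prior $\mu$ on $\bPhi$, we average the leading coefficient to obtain the \emph{local error exponent}
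\[
\mathcal E_\mu(g^k)=\tfrac18\,\E_\mu\big[\Delta(\bPsi^{\T}\bm B\bPhi)\big].
\]

Let $g_*^k$ be the features given by $k$ leading left singular vectors of $\bm B$. Let $\hat g^k$ be those given by $\tilde{\bm B}_{\hat X,\hat Y}$, which are the features used in \cite{tang}. We measure the noise on $X$ by the ratio $\omega$ of the largest to the smallest value of $\|\tilde{\bm B}_{X,\hat X}z\|^2$ over unit vectors $z$ in the row space of $\bm B$. For instance, $\omega=1$ if the channel replaces $X$ by an independent copy with any probability less than one. The noise on $Y$ is unrestricted.

\begin{definition}[Weak spherical symmetry \cite{tang}]
A prior $\mu$ is \emph{$\delta$-spherically symmetric} if the values of $\E_\mu[(x^{\T}\bPhi y)^2]$, over unit vectors $x\in\R^{|\mathcal X|}$ and $y\in\R^m$, differ from one another by at most $\delta$.
\end{definition}

The choice $x=\sqrt{P_X}$ gives the value zero, so the definition is equivalent to
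\begin{equation}\label{weak}
\E_\mu[(x^{\T}\bPhi y)^2]\le\delta\quad\text{for all unit vectors }x,y .
\end{equation}
Without noise, the main theorem of \cite{tang} states that $\mathcal E_\mu(g^k)\le C_U\sum_{i\le k}\sigma_i^2+\mathrm O(\delta)$, with equality for $g_*^k$, where $C_U=\E_\mu\|\bPhi\|_{\mathrm F}^2/(4m|\mathcal X|)$. By \eqref{weak}, $C_U\le\delta/4$. The residual is therefore never of smaller order than the main term, and a relative guarantee needs a different argument.

\section{Limits of Universal Feature Selection}

Shrinking $\bPhi$ decreases $\delta$ without changing any ratio of exponents, so some nondegeneracy must be assumed.

\begin{definition}[Conditioned priors]
For $\beta\ge1$, a prior is \emph{$\beta$-conditioned} if, almost surely, $\beta^{-1}\|y\|\le\|\bPhi y\|\le\beta\|y\|$ for all $y\perp\bm 1$.
\end{definition}

For $\beta=1$, the information vectors form a regular simplex. Up to scale, this is approximately the shape of $m\ll n$ independent standard Gaussian vectors. Summing \eqref{weak} over an orthonormal basis of the tangent space shows that a $\beta$-conditioned prior has
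\begin{equation}\label{dn}
\delta\ge1/(\beta^2n).
\end{equation}

Our lower bounds use the following prior. Suppose $n\ge N(m-1)$. Take isometries $\bm E_1,\dots,\bm E_N\in\R^{n\times(m-1)}$ with mutually orthogonal ranges, and $\bm R\in\R^{(m-1)\times m}$ with $\bm R^{\T}\bm R=\bm J$. Let $P_U$ be uniform, and let $\nu_N$ be the law of $\bPhi=\bm E_j\bm R\bm P$, where the index $j$ and the permutation matrix $\bm P$ are independent and uniform. This prior is $1$-conditioned. Since $\E[\bm P\bm Jyy^{\T}\bm J\bm P^{\T}]=\|\bm Jy\|^2\bm J/(m-1)$,
\[
\E_{\nu_N}[(x^{\T}\bPhi y)^2]=\frac{\|\bm Jy\|^2}{N(m-1)}\sum_{j=1}^N\|\bm E_j^{\T}x\|^2 .
\]
Hence $\nu_N$ is $\delta$-spherically symmetric for $\delta\ge1/(N(m-1))$. If $n=N(m-1)$, its second moments are exactly isotropic on $\R^n\times\bm 1^\perp$.

\begin{example}\label{ex}
Let $m\ge3$, $N>k$, $n=N(m-1)$ and $|\mathcal Y|\ge k+2$. There is a noiseless model in which $\bm B$ has rank $k+1$ and $\mathcal E_{\nu_N}(g_*^k)=0<\max_{g^k}\mathcal E_{\nu_N}(g^k)$.
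\end{example}

\begin{IEEEproof}
Choose unit vectors $y_1,\dots,y_{k+1}\perp\bm 1$ such that each of the first $k$ has two equal coordinates and the last has distinct coordinates. Let $\bm B$ have right singular vectors $\bm E_i\bm Ry_i$ and singular values $\sigma_1>\dots>\sigma_{k+1}>0$, small enough for $P_{X,Y}$ to be nonnegative. On the $j$-th simplex, the $i$-th singular vector feature gives the row $\sigma_iy_i^{\T}\bm P$ if $i=j$, and zero otherwise. So $g_*^k$ ties two hypotheses on every simplex, while feature $k+1$ separates all hypotheses on simplex $k+1$.
\end{IEEEproof}

The example aligns the prior with the data. To exclude such alignment, let $\bm Q$ be a Haar-distributed orthogonal map of the tangent space, and let $\bm Q\mu$ be the law of $\bm Q\bPhi$ for fixed $\bm Q$. This is a valid prior for $\epsilon\le\min_x\sqrt{P_X(x)}$, and it has the same $\delta$ and $\beta$ as $\mu$. The rotation is drawn only once, so the directional preferences of $\mu$ are moved but not averaged out.

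\begin{definition}[Loss in general position]
The \emph{loss} of features $g^k$ is
\[
\Gamma_\mu(g^k)=\frac{\E_{\bm Q}\big[\max_{\tilde g^k}\mathcal E_{\bm Q\mu}(\tilde g^k)\big]}{\E_{\bm Q}\big[\mathcal E_{\bm Q\mu}(g^k)\big]}-1 .
\]
\end{definition}

The competitor $\tilde g^k$ knows both $\mu$ and $\bm Q$. By Markov's inequality, its advantage exceeds $t\,\E_{\bm Q}[\mathcal E_{\bm Q\mu}(g^k)]$ for at most a fraction $\Gamma_\mu(g^k)/t$ of orientations. To state the main result, set
\[
H=r\log m,\qquad h=\min\{H,m\},\qquad \Lambda=\min\{\delta mH,m\},
\]
\[
R_k=(1+\delta r)\cdot\begin{cases}
\sqrt\Lambda+h\Lambda,&k=1,\\
\sqrt\Lambda,&k\ge2,\ \Lambda\le1,\\
\Lambda^{2/k},&k\ge2,\ \Lambda>1.
\end{cases}
\]

\begin{theorem}\label{main}
Let $m\ge2$, $1\le k\le r\le n$ and $0<\delta\le1/(m-1)$.
\begin{enumerate}[label=(\alph*)]
\item\label{up} Suppose $\bm B$ has rank at most $r$ and $\sigma_k\ge\sigma_1/\beta>0$. Every $\delta$-spherically symmetric, $\beta$-conditioned prior $\mu$ satisfies
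\[
\Gamma_\mu(g_*^k)\le CR_k,\qquad 1+\Gamma_\mu(\hat g^k)\le\omega\,(1+CR_k),
\]
where $C$ depends only on $k$ and $\beta$.
\item\label{low} There are $c,C_0>0$, depending only on $k$, with the following property. Let $N=\lceil1/(\delta(m-1))\rceil$, and suppose
\begin{equation}\label{size}
r\ge2k,\qquad n\ge N(m-1),\qquad \delta mn\ge C_0 .
\end{equation}
If $\bm B$ has rank $r$ and $\sigma_1=\dots=\sigma_r$, then the $\delta$-spherically symmetric, $1$-conditioned prior $\nu_N$ satisfies
\[
\Gamma_{\nu_N}(g^k)\ge cR_k\quad\text{for all normalized features }g^k .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{thr}
The spectrum in \ref{low} occurs whenever $\hat Y=Y$ is a function of $X$ with $r+1$ values. So, under \eqref{size} and for fixed $k$ and $\beta$, the worst-case loss of the best universal features has order exactly $R_k$. It tends to zero if and only if
\[
\delta=\mathrm o\Big(\frac1{mr\log m}\Big)\quad(k\ge2),\qquad\quad
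\delta=\mathrm o\Big(\frac1{mr\log m\cdot\min\{r\log m,m\}}\Big)\quad(k=1).
\]
For fixed $m$ and $r$, its order is $\sqrt\delta$.
\end{remark}

\begin{remark}
If $m\ge C_0$ and $m-1$ divides $n$, part \ref{low} covers $\delta=1/n$, where the second moments are exactly isotropic. Even then, for $k\ge2$, a vanishing worst-case loss requires $n\gg mr\log m$. At full rank $r=n$, the loss has order $m^{2/k}$. The last condition in \eqref{size} cannot simply be deleted: for $m=2$, $\beta=1$ and $\delta=1/n$, the exponent is $\|\bPsi^{\T}\bm B\|_{\mathrm F}^2/(4n)$ in every orientation, and $g_*^k$ has no loss.
\end{remark}

From now on, $\bm B$ and $\mu$ are as in part \ref{up}, and $c,C$ denote positive constants depending only on $k$ and $\beta$. We scale $\bm B$ so that $\sigma_1=1$ and replace $\bPhi$ by $\bPhi\bm J$. Neither step changes the loss, and now
\begin{equation}\label{centered}
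\beta^{-2}\bm J\preceq\bPhi^{\T}\bPhi\preceq\beta^2\bm J,\qquad \E_\mu[\bPhi\bPhi^{\T}]\preceq(m-1)\delta\bm I .
\end{equation}
Let $\bSig=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$, and let $\mathcal O$ be the set of $k\times r$ matrices with orthonormal rows. For $\bm A\in\R^{k\times n}$ and $\bm M\in\R^{r\times n}$, define
\[
F(\bm A)=m^{4/k}\,\E_\mu[\Delta(\bm A\bPhi)],\qquad F^*(\bm M)=\max_{\bm O\in\mathcal O}F(\bSig\bm O\bm M).
\]
With $\bm G=\bm S\bm W$ as in Section~II, the following two quantities do not depend on $\bm O\in\mathcal O$:
\[
\bar F=\E F(\bSig\bm O\bm W),\qquad \Gamma_G=\frac{\E F^*(\bm G)}{\E F(\bSig\bm O\bm G)}-1 .
\]

The first lemma replaces the random rotation by a Gaussian matrix.

\begin{lemma}\label{red}
The following statements hold.
\begin{enumerate}[label=(\arabic*)]
\item $\Gamma_\mu(g_*^k)\le\Gamma_\mu(g^k)$ for all $g^k$, and $1+\Gamma_\mu(\hat g^k)\le\omega(1+\Gamma_\mu(g_*^k))$.
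\item $1+\Gamma_\mu(g_*^k)\le\E F^*(\bm W)/\bar F$, and $\bar F\ge\E F(\bSig\bm O\bm G)/(5n)$.
\item If $r\le n/4$, then $1+\Gamma_\mu(g_*^k)\le(1+C\sqrt{r/n})(1+\Gamma_G)$.
\item If $r\ge2k$ and $\sigma_r=1$, then $1+\Gamma_\mu(g_*^k)\ge(1+\Gamma_G)/(1+C\sqrt{r/n})$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The function $F$ is $2$-homogeneous, invariant under left rotations, and does not increase when a row is shrunk. By the SVD, $\E_{\bm Q}F(\bm A\bm Q)$ is therefore a nondecreasing, $2$-homogeneous function of the singular values of $\bm A$. For the same reason, for $\bm A\in\R^{k\times r}$,
\begin{equation}\label{dom}
s_i(\bm A)\le t\sigma_i\ \text{ for all } i\le k\quad\Longrightarrow\quad F(\bm A\bm M)\le t^2F^*(\bm M).
\end{equation}

We have $s_i(\bPsi^{\T}\bm B)\le\sigma_i$, with equality for $g_*^k$. This gives the first claim in (1). The chain $\hat X\leftrightarrow X\leftrightarrow\hat Y$ gives $\hat{\bm B}:=\tilde{\bm B}_{\hat X,\hat Y}=\bm B\tilde{\bm B}_{X,\hat X}^{\T}$. If $\omega<\infty$, then $t\bm B\bm B^{\T}\preceq\hat{\bm B}\hat{\bm B}^{\T}\preceq\omega t\bm B\bm B^{\T}$ for some $t>0$. The matrix $\hat\bPsi$ of $\hat g^k$ thus satisfies $s_i(\hat\bPsi^{\T}\bm B)^2\ge s_i(\hat{\bm B})^2/(\omega t)\ge\sigma_i^2/\omega$. This gives the second claim.

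Write $\bm B=\bm B_0\bm W_0$, where $\bm W_0\in\R^{r\times n}$ has orthonormal rows. Then $\bm W_0\bm Q$ has the law of $\bm W$. By \eqref{dom}, $\max_{\bPsi}F(\bPsi^{\T}\bm B_0\bm W)\le F^*(\bm W)$, which is the first claim in (2). If $\sigma_r=1$, taking $\bPsi=\bm B_0\bm O^{\T}$ shows that equality holds.

Applying \eqref{dom} to $\bSig\bm O\bm S^{\pm1}$ gives $s_r(\bm G)^2F^*(\bm W)\le F^*(\bm G)\le\|\bm G\|^2F^*(\bm W)$. By independence,
\[
\E s_r(\bm G)^2\le\E F^*(\bm G)/\E F^*(\bm W)\le\E\|\bm G\|^2 .
\]
Similarly, factor $\bm O\bm G=\bm S'\bm W'$ and condition on $\bm S'$. Since $s_k(\bm S')\sigma_i\le s_i(\bSig\bm S')\le\|\bm S'\|\sigma_i$,
\[
\E s_k(\bm O\bm G)^2\le\E F(\bSig\bm O\bm G)/\bar F\le\E\|\bm O\bm G\|^2 .
\]
The remaining claims follow from \eqref{gauss}, using $k\le n/2$ in (4).
\end{IEEEproof}

The next lemma shows that, for exponential moments, a weakly symmetric prior behaves like $1/(\beta^2\delta m)$ independent attributes. It rests on the geometric Brascamp--Lieb inequality of Ball and Barthe, in its Gaussian form \cite[Section~3.1]{bclm}. If $\bm\Pi_j$ are orthogonal projections, $c_j>0$, $\sum_jc_j\bm\Pi_j\preceq\bm I$, and $Z$ is standard Gaussian, then for $f_j\ge0$,
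\begin{equation}\label{BL}
\E\prod_jf_j(\bm\Pi_jZ)^{c_j}\le\prod_j\big(\E f_j(\bm\Pi_jZ)\big)^{c_j}.
\end{equation}
(The usual statement has $\sum_jc_j\bm\Pi_j=\bm I$. To reduce to it, add rank-one projections with $f_j=1$.)

\begin{lemma}\label{max}
Let $\varphi_1,\dots,\varphi_L$ be integrable functions of $(\bPhi,\bm G)$ that, for each $\bPhi$, depend on $\bm G$ only through $\bm G\bPhi$. If $\theta>0$ and $\log\E_{\bm G}e^{\theta\varphi_i}\le\psi$ for all $i$ and $\bPhi$, then
\[
\E_{\bm G}\max_i\E_\mu[\varphi_i]\le(\psi+\beta^2\delta m\log L)/\theta .
\]
\end{lemma}

\begin{IEEEproof}
Let $N_0=1/(\beta^2\delta m)$, and let $\bm\Pi_{\bPhi}$ project onto the range of $\bPhi$. By \eqref{centered}, $\bm\Pi_{\bPhi}\preceq\beta^2\bPhi\bPhi^{\T}$, so $N_0\E_\mu\bm\Pi_{\bPhi}\preceq(1-1/m)\bm I$. The map $\bm G\mapsto\bm G\bm\Pi_{\bPhi}$ is an orthogonal projection of $\R^{r\times n}$, and its value determines $\bm G\bPhi$.

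Let $\mu_l$ be the empirical measure of $l$ independent draws from $\mu$. Almost surely, $N_0\E_{\mu_l}\bm\Pi_{\bPhi}\preceq\bm I$ for large $l$. Then \eqref{BL}, with weights $N_0/l$, gives $\E_{\bm G}\exp(N_0\theta\E_{\mu_l}\varphi_i)\le e^{N_0\psi}$. The law of large numbers and Fatou's lemma give the same bound for $\mu$. Sum over $i$ and apply Jensen's inequality.
\end{IEEEproof}

Write $\xi_{\bm O}=m^{4/k}\Delta(\bSig\bm O\bm G\bPhi)$, so that $F(\bSig\bm O\bm G)=\E_\mu\xi_{\bm O}$. The following tail bound is where one feature and several features part ways. Let
\[
I(t)=t^{k/2}\quad(0\le t\le m^{2/k}),\qquad I(t)=m^{1-2/k}\,t\quad(t\ge m^{2/k}).
\]

\begin{lemma}\label{tail}
Every $\bm A\in\R^{k\times m}$ satisfies
\begin{equation}\label{pack}
m^{4/k}\Delta(\bm A)\le Cm^{2/k-1}\|\bm A\|_{\mathrm F}^2 .
\end{equation}
For fixed $\bm O$ and $\bPhi$, the variable $\xi=\xi_{\bm O}$ satisfies $\E\xi\ge c$ and $\PP(\xi>t)\le Ce^{-cI(t)}$. In particular, $\E\xi^4\le C$, and $\E e^{2c_0I(\xi)}\le C$ for some $c_0=c_0(k,\beta)>0$.
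\end{lemma}

\begin{IEEEproof}
More than $m/2$ columns of $\bm A$ have norm at most $\varrho=\sqrt{2/m}\,\|\bm A\|_{\mathrm F}$. The open balls of radius $\sqrt{\Delta(\bm A)}/2\le\varrho$ around them are disjoint and lie in the ball of radius $2\varrho$. Comparing volumes gives \eqref{pack}.

Each difference of two columns of $\bSig\bm O\bm G\bPhi$ has density at most $C$. A union bound gives $\PP(\xi\le t)\le Ct^{k/2}$, and hence $\E\xi\ge c$.

Next, $\|\bSig\bm O\bm G\bPhi\|_{\mathrm F}^2$ is stochastically at most $\beta^2\chi^2_{km}$. With \eqref{pack}, this proves the tail bound for $t\ge Cm^{2/k}$. By monotonicity it remains to treat $t\le m^{2/k}$. There $I(t)\le m$, so we may assume that $m$ is large.

By \eqref{centered}, $\bm O\bm G\bPhi$ has the law of $\bm A+\beta^{-1}\bm Z\bm J$, where $\bm Z\in\R^{k\times m}$ is standard Gaussian and $\bm A$ is an independent Gaussian matrix with row covariance at most $\beta^2\bm I$. Since $\|\bSig\|=1$, it suffices to bound $m^{4/k}\Delta(\bm A+\beta^{-1}\bm Z)$.

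Except with probability $e^{-cm}$, at least half the columns of $\bm A$ have norm at most $C$. Given $\bm A$, the corresponding columns of $\bm A+\beta^{-1}\bm Z$ are independent, with density at least $c$ on $[0,1]^k$. Each can thus be generated as a uniform point of the cube with probability $c$. Except with probability $e^{-cm}$, this produces at least $cm$ independent uniform points. Divide the cube into $L\le Cm^2t^{-k/2}$ equal cells of diameter at most $\sqrt t\,m^{-2/k}$. If $\xi>t$, the points occupy distinct cells, which has probability at most $e^{-cm^2/L}\le e^{-cI(t)}$. The moment bounds follow, since $I(t)\ge\sqrt t$ for $t\ge1$.
\end{IEEEproof}

For the lower bound we need a Sudakov-type estimate on \emph{upward} deviations, which symmetrization alone does not give. We use Bousquet's inequality \cite[Theorem~12.5]{blm}. Let $T$ be the largest coordinate of a sum of $N$ i.i.d.\ random vectors whose coordinates are centered, bounded by $M$ in absolute value, and have variance $v$. Then, for $\theta>0$,
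\begin{equation}\label{bous}
\log\E e^{\theta(T-\E T)}\le(Nv+2M\E T)\,(e^{\theta M}-1-\theta M)/M^2 .
\end{equation}

\begin{lemma}\label{minor}
Let $\xi_1,\dots,\xi_L$, with $L\ge2$, be nonnegative and identically distributed. Suppose $\E\xi_1^4\le\kappa$ and $\E(\xi_i\wedge1-\xi_{i'}\wedge1)^2\ge\alpha^2$ for $i\ne i'$, where $\alpha>0$. Let $(S_i)_{i\le L}$ be the sum of $N$ independent copies of $(\xi_i-\E\xi_i)_{i\le L}$. Then
\[
\E\max_iS_i\ge c(\kappa,\alpha)\min\{\sqrt{N\log L},N\}.
\]
\end{lemma}

\begin{IEEEproof}
Fix $M\ge1$ with $\sqrt{2\kappa}/M\le\alpha/80$. First suppose $\log L\le c_2N$, where $c_2=c_2(M,\alpha)$ is small. Set $\theta=(5/\alpha)\sqrt{(\log L)/N}\le1/(2M)$. Let $\zeta_i=\xi_i\wedge M-\E[\xi_i\wedge M]$ have variance $v$, let $T_i$ be the corresponding sums, and put $T=\max_iT_i$ and $\chi=\E e^{\theta\zeta_i}\le e^{\theta M}$. For $i\ne i'$, the mean value theorem gives
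\[
\E e^{\theta(\zeta_i+\zeta_{i'})/2}=\chi-\tfrac12\E\big(e^{\theta\zeta_i/2}-e^{\theta\zeta_{i'}/2}\big)^2\le\chi\Big(1-\frac{\theta^2\alpha^2}{8e}\Big)\le\chi L^{-1/N}.
\]
Nonnegative numbers satisfy $\max_iz_i\ge\sum_iz_i-\sum_{i<i'}\sqrt{z_iz_{i'}}$. Taking $z_i=e^{\theta T_i}$ yields
\[
\E e^{\theta T}\ge\chi^N(L+1)/2\ge\chi^N\sqrt L .
\]
Now $\log\chi\ge\theta^2v/2-C(\theta M)^3$. When we compare with \eqref{bous}, the terms $N\theta^2v/2$ cancel, leaving
\[
\tfrac12\log L\le2\theta\,\E T+CN(\theta M)^3 .
\]
For small $c_2$, the last term is at most $\frac14\log L$. Hence $\E T\ge(\alpha/40)\sqrt{N\log L}$.

The discarded part $D_i=(\xi_i-M)_+$ is nonnegative, with $\E D_i^2\le\kappa/M^2$. Therefore $\E e^{-t(D_i-\E D_i)}\le e^{t^2\kappa/(2M^2)}$ for $t>0$, and $\E\max_i(T_i-S_i)\le\sqrt{2\kappa N\log L}/M$. Subtracting gives $\E\max_iS_i\ge(\alpha/80)\sqrt{N\log L}$.

If $\log L>c_2N\ge\log2$, apply this to $\lfloor e^{c_2N}\rfloor$ of the variables. If $c_2N<\log2$, then $N$ is bounded, and $\E\max\{S_1,S_2\}=\frac12\E|S_1-S_2|\ge\frac12\E|\xi_1-\xi_2|\ge\alpha^2/2$.
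\end{IEEEproof}

Larger losses come from rare features that spread the hypotheses unusually well. To find them, we show that two such events are nearly independent. The proof is a polymer expansion in the manner of \cite{gk}. It uses the tree-graph inequality \cite{penrose}: in a finite multigraph, the sum of $(-1)^{\#\text{edges}}$ over connected spanning subgraphs is at most the number of spanning trees in absolute value.

\begin{lemma}\label{hard}
Let $(x_u,y_u)$, $u\le m$, be i.i.d.\ pairs of points of the torus $(\R/\mathbb Z)^k$, with uniform marginals and joint density $\pi$. Let $p>0$ satisfy $b=mp\le1/400$. Call two points close if their $\ell_\infty$ distance is less than $p^{1/k}/2$. Let $\mathcal A_x$ be the event that no two $x_u$ are close, and define $\mathcal A_y$ likewise. Then
\[
\PP(\mathcal A_x\cap\mathcal A_y)\le\PP(\mathcal A_x)^2\exp\big(b\|\pi\|_2^2\big).
\]
\end{lemma}

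\begin{IEEEproof}
Form a random multigraph $\mathcal K$ with a red edge $uu'$ when $x_u,x_{u'}$ are close, and a blue edge when $y_u,y_{u'}$ are close. For a set $S$ of $s\ge2$ vertices, let $w(S)$ be the expected sum of $(-1)^{\#\text{edges}}$ over connected spanning subgraphs of $\mathcal K[S]$. For a vertex set $A$, let $Z_A(w)$ be the sum of $\prod_iw(S_i)$ over families of disjoint such sets $S_i\subseteq A$, including the empty family. Inclusion--exclusion gives $\PP(\mathcal A_x\cap\mathcal A_y)=Z_{[m]}(w)$.

There are $2^{s-1}s^{s-2}$ colored trees on $S$, and each is present with probability $p^{s-1}$. Hence
\begin{equation}\label{w}
|w(S)|\le s^{s-2}(2p)^{s-1}.
\end{equation}
Call a cycle \emph{mixed} if it has both colors, allowing length two. Write $w=w_0+w_1$, where $w_0$ collects the subgraphs with no mixed cycle. Every block (maximal $2$-connected piece or bridge) of such a subgraph has one color. By translation invariance, the probability that a block is present, given the pair at one of its vertices, is a constant that does not depend on $\pi$. Removing leaf blocks one at a time shows that $w_0$ does not depend on $\pi$.

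To bound $w_1$, fix $\mathcal K[S]$, and let it have $\tau$ spanning trees. A subgraph has no mixed cycle exactly when its rank is the sum of the ranks of its red and blue parts. So being connected with no mixed cycle depends only on the two partitions of $S$ into red and into blue components. For each admissible pair of partitions, apply the tree-graph inequality to every component. A choice of one tree in each component is a spanning tree of $\mathcal K[S]$, and it determines the partitions. The signed sum over subgraphs with no mixed cycle is therefore at most $\tau$ in absolute value. The remaining signed sum is at most $2\tau$, and it vanishes unless $\mathcal K[S]$ has a mixed cycle.

If there is a mixed cycle, every spanning tree has a mixed fundamental cycle. Otherwise each cycle would be a sum modulo $2$ of one-colored cycles. Its red part would then have even degrees, which is impossible for a mixed cycle.

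A given colored tree, together with an edge closing a mixed cycle, is present with probability at most $p^s\|\pi\|_2^2$. Indeed, removing a leaf contributes a factor $p$. Let $\mathsf C$ be convolution with the indicator of closeness, and let $\mathsf P$ be the integral operator with kernel $\pi$. A mixed cycle with color runs of lengths $l_1,\dots,l_{2j}$ has probability $\operatorname{tr}(\mathsf C^{l_1}\mathsf P\,\mathsf C^{l_2}\mathsf P^*\cdots\mathsf C^{l_{2j}}\mathsf P^*)$. Here $\|\mathsf C\|=p$ and $\|\mathsf P\|\le1$, and we bound two of the factors $\mathsf P,\mathsf P^*$ by their Hilbert--Schmidt norm $\|\pi\|_2$. There are at most $s^2$ choices of the extra edge, so $|w_1(S)|\le(2sp)^s\|\pi\|_2^2$.

Let $w'$ be the weights for $\pi\equiv1$, so that $Z_{[m]}(w')=\PP(\mathcal A_x)^2$. Since $\|\pi\|_2\ge1$, we have $|w(S)-w'(S)|\le2(2sp)^s\|\pi\|_2^2$. For $t\in[0,1]$, the weights $w^t=tw+(1-t)w'$ obey \eqref{w}. Thus, for each vertex $u$,
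\[
\sum_{S\ni u}2^{|S|-1}|w^t(S)|\le\sum_{s\ge2}(4eb)^{s-1}\le\tfrac12 .
\]
The recursion $Z_A=Z_{A\setminus\{u\}}+\sum_{u\in S\subseteq A}w^t(S)Z_{A\setminus S}$ now gives $Z_A\ge\frac12Z_{A\setminus\{u\}}>0$, by induction on $|A|$. Consequently,
\[
\Big|\frac{d}{dt}\log Z_{[m]}(w^t)\Big|\le\sum_S2^{|S|}|w(S)-w'(S)|\le2\|\pi\|_2^2\sum_{s\ge2}(4eb)^s\le b\|\pi\|_2^2 .
\]
Integrating over $t$ finishes the proof.
\end{IEEEproof}

We now give three ways in which a competitor can exploit $\nu_N$.

\begin{lemma}\label{three}
Let $\mu=\nu_N$, $\bSig=\bm I$ and $r\ge2k$. There are $c,c_1>0$, depending only on $k$, such that:
\begin{enumerate}[label=(\arabic*)]
\item $\Gamma_G\ge c\min\{\sqrt{H/N},1\}$.
\item For an integer $1\le N'\le N$ and $0<\lambda\le c_1\min\{m,H/N'\}$, we have $\Gamma_G\ge(N'/N)(c\lambda^{2/k}-1)$.
\item If $r\ge4N(m-1)$, then $1+\Gamma_G\ge cm^{2/k}r/(Nm)$.
\end{enumerate}
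\end{lemma}

\begin{IEEEproof}
We may write $\bm G\bm E_j\bm R=\bm G_j\bm J$, with independent standard Gaussian $\bm G_j\in\R^{r\times m}$. Let $d=\lfloor r/k\rfloor\ge2$, so that $d-1\ge r/(3k)$. For a unit vector $a\in\R^d$, put $\bm O_a=[\bm I_k\otimes a^{\T},\bm 0]\in\mathcal O$. Then
\[
F(\bm O_a\bm G)=\frac1N\sum_{j=1}^N\xi_{a,j},\qquad \xi_{a,j}=m^{4/k}\Delta(\bm O_a\bm G_j).
\]
By Lemma~\ref{tail}, the common mean $\bar\xi$ of the $\xi_{a,j}$ lies in $[c,C]$. The columns of $\bm O_a\bm G_j$ and $\bm O_{a'}\bm G_j$ form i.i.d.\ pairs $(x_u,y_u)$ of standard Gaussian vectors with coordinatewise correlation $\rho=\langle a,a'\rangle$. For uniform $a$, the density of $1-\rho^2$ is proportional to $s^{(d-3)/2}(1-s)^{-1/2}$. Rescaling the integral shows that
\begin{equation}\label{cap}
\PP(1-\rho^2\le t)\le t^{(d-1)/2},\qquad0\le t\le1 .
\end{equation}

(1) Take a maximal family of unit vectors with $1-\rho^2\ge m^{-4/k}$ for every pair. By \eqref{cap}, its size satisfies $L\ge m^{2(d-1)/k}$. So $L\ge2$ and $\log L\ge cH$.

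Fix two members $a,a'$ and a small constant $s\le1/2$. For a pair $e=\{u,u'\}$, consider the events
\[
\mathcal C_e=\{\|x_u-x_{u'}\|\le sm^{-2/k}\},\qquad \mathcal D_e=\{\|y_u-y_{u'}\|\le2sm^{-2/k}\}.
\]
We have $\PP(\mathcal C_e)\ge cs^km^{-2}$. Any $e'\ne e$ has a vertex outside $e$, so $\PP(\mathcal C_{e'}\cup\mathcal D_{e'}\mid\mathcal C_e)\le Cs^km^{-2}$. Given the $x$'s, the vector $y_u-y_{u'}$ has covariance $2(1-\rho^2)\bm I$, so $\PP(\mathcal D_e\mid\mathcal C_e)\le Cs^k$. For small $s$, given $\mathcal C_e$, none of the other events occurs with probability at least $1/2$. These outcomes are disjoint for different $e$. Hence $\PP(\xi_{a,j}\le s^2,\ \xi_{a',j}>4s^2)\ge cs^k$, and Lemma~\ref{minor} applies with constant $\alpha$ and $\kappa$.

(2) Map the Gaussian columns to the torus by applying the standard normal distribution function to each coordinate. By Mehler's formula, the joint density has $\|\pi\|_2^2=z^k$, where $z=1/(1-\rho^2)$. Take $p=\lambda/m^2$, so that $b=\lambda/m\le1/400$ for small $c_1$. Let $\mathcal A_a$ be the event that, for each $j\le N'$, no two of the torus points from $\bm O_a\bm G_j$ are close. The distribution function is $\frac12$-Lipschitz, so $\mathcal A_a$ implies $\xi_{a,j}\ge\lambda^{2/k}$ for all $j\le N'$.

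Placing the points one at a time gives $\PP(\mathcal A_a)\ge(1-b)^{mN'}\ge e^{-2mbN'}$. Therefore,
\begin{align}
\frac{\PP(\mathcal A_a\cap\mathcal A_{a'})}{\PP(\mathcal A_a)^2}
&\le\exp\big(N'b\min\{z^k,2m\}\big)\label{s1}\\
&\le e^{N'b}\,z^{2kN'\lambda/\log(2m)}\label{s2}\\
&\le e^{N'b}\,z^{(d-1)/4},\label{s3}
\end{align}
where 1) \eqref{s1} combines Lemma~\ref{hard} with the trivial bound $1/\PP(\mathcal A_a)$; 2) \eqref{s2} uses $\min\{e^y,2m\}\le1+2my/\log(2m)$ for $y\ge0$, which follows from convexity; 3) \eqref{s3} holds for small $c_1$.

By \eqref{cap}, $z^{(d-1)/4}$ has mean at most $2$ for independent uniform $a,a'$. The Cauchy--Schwarz inequality, applied to the spherical measure of $\{a:\mathcal A_a\text{ holds}\}$, shows that some $\mathcal A_a$ holds with probability at least $\frac12e^{-N'b}$.

We amplify this by concentration, as in \cite{frieze}. Let $K=\max_a\#\{j\le N':\xi_{a,j}\ge\lambda^{2/k}\}$. Changing one $\bm G_j$ changes $K$ by at most one, so the bounded differences inequality gives
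\[
\tfrac12e^{-N'b}\le\PP(K=N')\le\exp\big(-2(N'-\E K)^2/N'\big).
\]
Thus $\E K\ge N'\big(1-\sqrt{(b+\log2)/2}\big)\ge0.4N'$. A maximizing $a$ can be chosen from $\bm G_1,\dots,\bm G_{N'}$ alone, so each of the other simplices contributes $\bar\xi$ in expectation. Hence $N\,\E F^*(\bm G)\ge0.4N'\lambda^{2/k}+(N-N')\bar\xi$, which proves (2).

(3) The matrix $\bm G'=\bm G[\bm E_1,\dots,\bm E_N]$ has full column rank almost surely. By \eqref{gauss}, its least singular value $s$ satisfies $\E s^2\ge r/4$. Let the columns of $\bm M\in\R^{k\times m}$ be grid points of $[0,1]^k$ with $\Delta(\bm M)\ge m^{-2/k}$. Set $\bm A=[\bm M\bm R^{\T},\dots,\bm M\bm R^{\T}](\bm G')^{+}$, using the pseudoinverse. Then $\bm A\bm G\bm E_j\bm R=\bm M\bm J$ for each $j$, so $F(\bm A\bm G)\ge m^{2/k}$. Also $\|\bm A\|^2\le kNm/s^2$. By \eqref{dom}, $F^*(\bm G)\ge m^{2/k}s^2/(kNm)$, and we take expectations.
\end{IEEEproof}

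\begin{IEEEproof}[Proof of Theorem~\ref{main}\ref{up}]
By Lemma~\ref{red}(1), it suffices to treat $g_*^k$. Lemmas~\ref{tail} and \ref{red}(2) give $\E F(\bSig\bm O\bm G)\ge c$ and $\bar F\ge c/n$.

First suppose $\delta H\ge(\log2)/(4\beta^2)$. Then $\Lambda\ge cm$ and $h\ge cm$, so $R_k\ge cm^{2/k}(1+\delta r)$. Let $\bm C=\E_\mu[\bPhi\bPhi^{\T}]/m$, which has $\|\bm C\|\le\delta$ and $\operatorname{tr}\bm C\le\beta^2$. By \eqref{pack}, $F^*(\bm M)\le Cm^{2/k}\|\bm M\bm C^{1/2}\|^2$. If $r>n/4$, Lemma~\ref{red}(2) gives $\Gamma_\mu(g_*^k)\le Cm^{2/k}\delta n\le CR_k$. If $r\le n/4$, then \eqref{gauss} and Lemma~\ref{red}(3) give $\Gamma_\mu(g_*^k)\le Cm^{2/k}(1+\delta r)\le CR_k$.

Now suppose $\delta H<(\log2)/(4\beta^2)$. Then $\Lambda=\delta mH$. By \eqref{dn}, $r\le n/4$ and $\sqrt{r/n}\le C\min\{1,\sqrt\Lambda\}\le CR_k$. By Lemma~\ref{red}(3), it is enough to show that
\begin{equation}\label{goal}
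\E_{\bm G}\max_{\bm O\in\mathcal O}\E_\mu[\xi_{\bm O}-\E_{\bm G}\xi_{\bm O}]\le CR_k .
\end{equation}

For $j\ge0$, let $\mathcal N_j\subset\mathcal O$ be an $\varepsilon_j$-net in Frobenius norm, with $\varepsilon_j=2^{-j}m^{-7}$ and $\log|\mathcal N_j|\le kr\log(3\sqrt k/\varepsilon_j)\le C(j+1)H$. Link each $\bm O\in\mathcal N_{j+1}$ to a nearest $\bm O'\in\mathcal N_j$. For fixed $\bPhi$, the increment $\xi_{\bm O}-\xi_{\bm O'}$ has mean zero, and
\[
|\xi_{\bm O}-\xi_{\bm O'}|\le m^4\sum_{u<u'}\|(\bm O-\bm O')\bm G(\phi_u-\phi_{u'})\|\cdot\|(\bm O+\bm O')\bm G(\phi_u-\phi_{u'})\| .
\]
Its subexponential norm is thus at most $Cm^6\varepsilon_j$. After division by $Cm^6\varepsilon_j$, it satisfies the hypothesis of Lemma~\ref{max} with $\theta=\min\{1,\sqrt\Lambda\}$ and $\psi=\theta^2$. By continuity in $\bm O$, replacing $\mathcal O$ by $\mathcal N_0$ in \eqref{goal} costs at most
\[
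C\sum_{j\ge0}m^6\varepsilon_j(j+1)(\sqrt\Lambda+\Lambda)\le C(\sqrt\Lambda+\Lambda)/m\le C\min\{1,\sqrt\Lambda\}.
\]

It remains to treat $\mathcal N_0$. Suppose $\zeta=\zeta(\xi)$ satisfies $0\le\zeta\le\xi$ and $\theta\zeta\le c_0(1+I(\xi))$. Since $e^y\le1+y+y^2e^y$ for $y\ge0$, Lemma~\ref{tail} and Cauchy--Schwarz give $\log\E e^{\theta(\zeta-\E\zeta)}\le C\theta^2$. By Lemma~\ref{max},
\begin{equation}\label{net}
\E_{\bm G}\max_{\bm O\in\mathcal N_0}\E_\mu[\zeta(\xi_{\bm O})-\E_{\bm G}\zeta(\xi_{\bm O})]\le C(\theta+\Lambda/\theta).
\end{equation}
There are three cases.
\begin{itemize}
\item \emph{$k\ge2$ and $\Lambda\le1$.} Here $t\le1+I(t)$. Taking $\zeta=\xi$ and $\theta=c_0\sqrt\Lambda$ in \eqref{net} gives $C\sqrt\Lambda$.
\item \emph{$k\ge2$ and $\Lambda>1$.} The ratio $I(t)/t$ is nondecreasing, and $I(\Lambda^{2/k})=\Lambda$. So $\theta=c_0\Lambda^{1-2/k}$ satisfies $\theta t\le c_0(\Lambda+I(t))$ for all $t$. Lemma~\ref{max}, applied to the $\xi_{\bm O}$ with $\psi=C\Lambda$, gives $C\Lambda^{2/k}$.
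\item \emph{$k=1$.} Here $I(t)=\max\{\sqrt t,t/m\}$. Put $M=C_1(h+\Lambda^{-1/2})$ with $C_1\ge1$ large, and $\theta=c_0/M$. Take $\zeta=\xi$ if $H\ge m$, and $\zeta=\xi\wedge M^2$ otherwise. Then \eqref{net} gives $C(\sqrt\Lambda+h\Lambda)$. When $H<m$, the truncation costs at most
\[
|\mathcal N_0|\,\E(\xi-M^2)_+\le Ce^{CH-cM}\le Ce^{-1/\sqrt\Lambda}\le C\sqrt\Lambda .
\]
\end{itemize}
This proves \eqref{goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}\ref{low}]
Here $\beta=1$ and $N(m-1)\le2/\delta$. Hence $\Lambda\le4H/N$, and $\Lambda\le2h$ because $\delta m\le2$. We first show that $\Gamma_G\ge cR_k$. Lemma~\ref{three}(1) gives
\begin{equation}\label{base}
\Gamma_G\ge c\min\{1,\sqrt\Lambda\}.
\end{equation}
\begin{itemize}
\item \emph{$\delta r>8$.} Then $r\ge4N(m-1)$, $\Lambda=m$ and $R_k\le Cm^{2/k}\delta r$. Lemma~\ref{three}(3) gives $1+\Gamma_G\ge cR_k$, and \eqref{base} absorbs the term $1$.
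\item \emph{$\delta r\le8$ and $k\ge2$.} If $\Lambda\le1$, use \eqref{base}. Otherwise, Lemma~\ref{three}(2) with $N'=N$ and $\lambda=c_1\Lambda/4$ gives $1+\Gamma_G\ge c\Lambda^{2/k}$. Again \eqref{base} absorbs the term $1$.
\item \emph{$\delta r\le8$ and $k=1$.} Now $R_1\le C(\min\{1,\sqrt\Lambda\}+h\Lambda)$, so we need only $\Gamma_G\ge ch\Lambda$. Take $N'=\min\{N,\lfloor H/h\rfloor\}$ and $\lambda=c_1h$. Then $N'/N\ge\Lambda/(8h)$, and Lemma~\ref{three}(2) gives the claim once $h$ exceeds a constant. For bounded $h$, it follows from \eqref{base} and $\Lambda\le2h$.
\end{itemize}

By Lemma~\ref{red}(1) and (4), all features now satisfy $\Gamma_{\nu_N}(g^k)\ge(cR_k-C\sqrt{r/n})/(1+C\sqrt{r/n})$. Put $y=(1+\delta r)\Lambda$. For either value of $\Lambda$, we have $y\ge(\log2)\,\delta mr$. Since $\delta mn\ge1$ and $r\le n$,
\[
R_k\ge\min\{y^{1/2},y^{1/(2k)}\}\ge c\,(\delta mn)^{1/(2k)}\sqrt{r/n}.
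\]
For large $C_0$, the term $C\sqrt{r/n}$ is therefore at most half of $cR_k$. The theorem follows.
\end{IEEEproof}

\section{Discussion}

For attributes with three or more values, second-moment symmetry gives the SVD features no relative guarantee in a fixed orientation (Example~\ref{ex}). In general position it does give one, because a well-conditioned, $\delta$-spherically symmetric prior acts like at least about $1/(\delta m)$ independent attributes (Lemma~\ref{max}). A competitor can choose among $e^{\Theta(r\log m)}$ essentially different feature sets. For $k\ge2$, the threshold in Remark~\ref{thr} is the point where $r\log m$ reaches $1/(\delta m)$. For $k=1$, the minimum distance has a heavier tail, and the competitor gains earlier by separating a few attributes exceptionally well.

Several restrictions remain. The constants depend on $k$ and $\beta$. The lower bound is for flat spectra, and a particular matrix with a spectral gap may have a smaller loss. We do not claim that the noise factor $\omega$ is optimal. Finally, Theorem~\ref{main} does not determine the loss for attributes whose information vectors are well separated but nearly affinely dependent.

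\end{document}
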